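# Bernoulli Thinning Learns Well-Conditioned Topics From Logarithmically Short Text When Some Documents Are Nearly Pure

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Many topic learners compute a point estimate for each document and then update the topics from those estimates. Bernoulli randomness has been proposed as a protection against the overfitting that this causes on short text. We place the randomness on the words: one random part of a document locates it, and the other part updates the topics. We assume that the topic matrix has $\ell_1$ condition number at most $\kappa$, and that each topic has weight at least $1-\varepsilon$ in a fraction $\delta$ of the documents, where $\varepsilon$ is below an absolute constant. The law of the topic mixtures is otherwise arbitrary, and anchor words are not needed. Our algorithm recovers every topic to $\ell_1$ error $\mathcal O(\varepsilon)$, in polynomial time, from polynomially many documents of length $\mathcal O(\kappa^2\varepsilon^{-2}\log(2/\delta))$. With $K$ topics, fixed $\kappa$ and $\varepsilon$, and $\delta=K^{-\mathcal O(1)}$, this is $\mathcal O(\log K)$ words, where earlier guarantees need a power of $K$. When $\kappa$ and $1/\varepsilon$ are at most polynomial in $1/\delta$, we show that this order of length is necessary for any estimator that reads polynomially many documents.

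**INDEX TERMS** Bernoulli randomness, short text, topic models, overfitting, recommender systems.

## I. INTRODUCTION

Topic models describe a corpus by $K$ distributions $\beta_1,\dots,\beta_K$ over $V$ words [2]. We write $\beta$ for the $V\times K$ matrix with these columns and $\Delta_K$ for the unit simplex. A document has a hidden mixture $\theta\in\Delta_K$, and its $n$ words are drawn independently from $\beta\theta$. A widely used way to learn $\beta$ starts from the Maximum a Posteriori (MAP) estimate

$$\hat\theta=\arg\max_{\theta}\Big[\sum_{i=1}^n\log(\beta\theta)_{w_i}+\log P(\theta)\Big]\tag{1}$$

of each document. The topics are then moved towards the words of the documents assigned to them [1], [3]–[5].

This scheme uses the same words twice, and every document brings its own unknown parameter. A larger corpus therefore need not remove the bias [6]. Bui, Vu, Nguyen and Than [1] addressed overfitting on short text with BOPE, which solves (1) under Bernoulli weights on the likelihood and the prior. They report good results on documents with far fewer words than there are topics. Their theory concerns a single document, and it leaves open the question behind those experiments: *can per-document point estimates recover the true topics when $n$ is much smaller than $K$, and how small can $n$ be?*

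We answer this question under two assumptions. The mixtures are independent draws from an unknown law $\mathcal P$ on $\Delta_K$.

- **(A1) Conditioning.** $\|\beta x\|_1\ge\|x\|_1/\kappa$ for all $x\in\mathbb R^K$.
- **(A2) Nearly pure documents.** $\mathcal P(\theta_k\ge1-\varepsilon)\ge\delta$ for every $k$.

Both are established assumptions [9], [10], [13]. Under (A2), most documents may mix any number of topics with any correlations.

This paper makes three contributions.

- We give a polynomial-time algorithm, the Bernoulli Thinning Learner (BTL). Under (A1) and (A2) with small $\varepsilon$, it recovers every topic to error $\mathcal O(\varepsilon)$ from documents of length $\mathcal O(\kappa^2\varepsilon^{-2}\log(2/\delta))$. To our knowledge, it is the first polynomial-time guarantee for documents of length $o(K)$ that needs neither topic-specific words nor a structured prior.
- We prove that this length has the optimal order in $\kappa$, $\varepsilon$ and $\delta$ jointly, for corpora of polynomial size, when $\kappa$ and $1/\varepsilon$ are at most polynomial in $1/\delta$. A length of order $\log(1/\delta)$ is necessary even for an infinite corpus.
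- We show that joint MAP estimation with a flat prior and no thinning can fail under the same assumptions for every $n\le K/50$.

*Organization:* Section II reviews earlier work. Section III presents BTL and the two main theorems. Sections IV and V treat text analysis and recommender systems, and Section VI concludes. The theorems are proved in the appendices.

## II. RELATED WORK

OPE [3] and BOPE [1] are stochastic Frank-Wolfe methods for (1). Their online versions learn topics, but come with no recovery guarantee. Variational updates have been analyzed for long documents with a suitable initialization [16]. Much of the applied work on short text changes the model, for example by modeling word pairs [17].

Very short documents are known to suffice under extra structure. Two words are enough if every topic has an anchor word, which occurs in no other topic [7]. Three are enough if the prior is Dirichlet, or if each document has a single topic [8]. The algorithm of [9] uses nearly pure documents, but it also needs catchwords, which are much more frequent in one topic than in all others.

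The closest work is the latent simplex method of Bhattacharyya and Kannan [10] and its successors [11], [12]. It needs nearly pure documents and Euclidean separation of the topics, and no special words. It averages subsets of documents to reduce noise. Its guarantee requires the spectral noise level, divided by $\sqrt\delta$, to be small compared with the topics. For text this asks for a document length polynomial in $K$. For instance, if one word has probability $1/2$ in every topic, the noise level is at least of order $n^{-1/2}$, while $\delta\le1/K$. The methods of [15] for arbitrary mixtures also use lengths polynomial in $K$.

Kleinberg and Sandler [13] introduced (A1) for collaborative filtering, with polynomially many observations per user. Arora et al. [14] infer a sparse mixture from logarithmically many words when the topics are known. We reach logarithmic length when the topics are unknown.

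Several of our tools are borrowed. Splitting data into independent views is known as data thinning [18] and has been used for documents in [19]. Averaging before searching for vertices appears in [10], [21]. Selecting a vertex with a strongly convex function comes from successive projection [20]. One step of BTL is the relaxation method for inequalities [22], and our lower bound uses moment matching as in [23]. The new ingredient is an induction on mixtures with nearly disjoint supports, whose error does not grow with the number of rounds.

## III. BERNOULLI THINNING IN TOPIC LEARNING

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the unit vectors. Longer documents can be cut down at random, so we assume that each has exactly $n$ words.

An *embedding* is a matrix $Y$ with one column per word. A document with word frequencies $a$ gets the point estimate $Ya$. If the columns have norm $\mathcal O(\kappa)$, the error of this estimate is $\mathcal O(\kappa/\sqrt n)$, however many rows $Y$ has. Algorithm 1 groups documents by these estimates and averages only the words that played no part in the grouping. Every average is therefore close to a true mixture of the topics, even if $Y$ is poor.

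**Algorithm 1** THIN$(Y)$

1. Read $M$ new documents. Split each by tossing a fair coin for every word, and repeat the tosses until both parts have at least $n/4$ words. Let $a_d$ and $b_d$ be the word frequency vectors of the two parts of document $d$.
2. For each $d$, let $N(d)$ be the $L=\lceil\delta M/4\rceil$ documents $d'$ whose $Ya_{d'}$ is nearest to $Ya_d$, with ties broken by index.
3. Return the list of the $M$ vectors $\frac1L\sum_{d'\in N(d)}b_{d'}$.

Algorithm 2 keeps $m$ candidate topics and replaces them by $m+1$ new ones in each round. It uses the constant $\gamma=10^{-4}$. The map $\Pi$ projects each column of a matrix onto the ball of radius $\kappa$.

**Algorithm 2** BTL

*Input:* a stream of documents, and $K,\kappa,\delta,M$.

From $M$ documents, compute the empirical joint distribution $\hat Q\in\mathbb R^{V\times V}$ of the first two words. For $m=0,\dots,K-1$, given $q_1,\dots,q_m$, do the following.

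1. *Find a new direction.* By linear programming, maximize $\langle h,\hat Q_v\rangle$ over the columns $\hat Q_v$ and over $h\in[-1,1]^V$ orthogonal to $q_1,\dots,q_m$. Let $q^\circ$ maximize $|\langle h,q\rangle|$ over THIN$(2\kappa h^\top)$. Set $g=h/\langle h,q^\circ\rangle$.
2. *Fit an embedding* (skipped when $m=0$). Start from $Y=0\in\mathbb R^{m\times V}$ and repeat:
   - If some $j$ has $(Yq_j)_j<1-2\gamma$, set $Y:=\Pi(Y+\gamma e_jq_j^\top)$.
   - Otherwise call THIN$(Y)$. If a listed $q$ has $\|Yq\|>1+2\gamma$, set $Y:=\Pi(Y-\gamma uq^\top)$ with $u=Yq/\|Yq\|$. If there is no such $q$, leave the loop.
3. *Renew all candidates.* Let $Z$ be $Y$ with the row $g^\top$ appended, and call THIN$(Z)$. For $j=1,\dots,m+1$, let the new $q_j$ maximize $\phi_j(Zq)$ over the list, where
$$\phi_j(z)=\|z\|^2+400z_j-20z_{m+1}\quad(j\le m),\qquad\phi_{m+1}(z)=\|z\|^2+20z_{m+1}.$$

*Output:* $q_1,\dots,q_K$.

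An intermediate candidate need not be near any topic, since the embedding may merge several topics. We show only that different candidates use nearly disjoint sets of topics. Once there are $K$ candidates, each set must contain exactly one topic.

**Theorem 1 (Recovery).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Assume (A1) and (A2) with $0<\varepsilon\le\varepsilon_0$, let $\zeta\in(0,1)$, and let*

$$n\ge C\,\frac{\kappa^2}{\varepsilon^2}\log\frac2\delta.\tag{2}$$

*For a suitable $M$, with probability at least $1-\zeta$, BTL returns vectors that satisfy, after relabeling,*

$$\max_k\|q_k-\beta_k\|_1\le C\varepsilon.$$

*The number of documents read and the number of arithmetic operations are polynomial in $V,n,\kappa,1/\varepsilon,1/\delta$ and $1/\zeta$.*

The proof is in Appendix A. The length (2) does not depend on $V$, and it depends on $K$ only through $\delta\le1/K$. The next theorem shows that none of its factors can be removed.

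**Theorem 2 (Necessary length).** *Let $\kappa\ge10$, $0<\varepsilon\le1/12$, $0<\delta\le1/44$, $3\le K\le1/(2\delta)$ and $V=K+1$. There are two models, each satisfying (A1) and $\mathcal P(\theta_k=1)\ge\delta$ for all $k$, with the following properties. Call an estimator successful if, under each model, it recovers all topics to $\ell_1$ error $\varepsilon$ with probability at least $3/4$.*

*(a) If $n\le\log_{11}(1/(4\delta))$, no estimator is successful, whatever the size of the corpus.*

*(b) If $\omega\ge2$ and*
$$n\le\frac1{40000\,\omega}\cdot\frac{\kappa^2}{\varepsilon^2}\log\frac1\delta,$$
*then a successful estimator needs at least $(1/\delta)^{(\log\omega)/8}$ documents.*

The proof is in Appendix B. Suppose that $\kappa$ and $1/\varepsilon$ are at most polynomial in $1/\delta$. Any length of smaller order than (2) lets $\omega$ tend to infinity, and so requires a corpus of superpolynomial size.

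Table 1 compares the guarantees. The separation condition of [10] is different from (A1).

**TABLE 1.** Recovery of topics, with conditioning and accuracy fixed and $\delta=K^{-\mathcal O(1)}$.

| Method | Topics | Mixtures | Words per document |
|---|---|---|---|
| Anchor words [7] | an anchor word per topic | nondegenerate second moments | 2 |
| Tensor methods [8] | linearly independent | Dirichlet or single-topic | 3 |
| Latent simplex [10], [11] | separated in $\ell_2$ | some nearly pure | $\mathrm{poly}(K)$ |
| Joint MAP, flat prior (Theorem 3) | (A1) | some nearly pure | can fail up to $K/50$ |
| BTL (Theorem 1) | (A1) | some nearly pure | $\mathcal O(\log K)$ |
| Any estimator (Theorem 2) | (A1) | some nearly pure | needs $\Omega(\log K)$ |

## IV. CASE STUDY 1: APPLICATION TO TEXT ANALYSIS

### A. TOPICS AND PRIORS COVERED BY THE THEOREM

Assumption (A1) does not require any word to single out a topic. For $K\ge3$, take one word for each pair of topics, and let a topic be uniform on its $K-1$ words. This model has no anchor words or catchwords. Summing
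$$|x_i+x_j|+|x_j+x_l|+|x_i+x_l|\ge\tfrac23(|x_i|+|x_j|+|x_l|)$$
over all triples shows that it satisfies (A1) with $\kappa=3$.

The experiments in [1] use the symmetric Dirichlet prior with parameter $1/K$. BTL needs only a small part of the corpus to follow that prior.

**Corollary 1.** *Assume (A1) and $K\ge2$. Suppose that $\theta$ is drawn from $\mathrm{Dirichlet}(1/K)$ with probability $w>0$, and from an arbitrary law otherwise. For every $\varepsilon\le\varepsilon_0$, Theorem 1 applies with $\delta=w\varepsilon/(2K)$. Thus $\mathcal O(\kappa^2\varepsilon^{-2}\log(K/(w\varepsilon)))$ words per document suffice.*

*Proof:* Under the Dirichlet law, $\theta_k$ has density $\pi^{-1}\sin(\pi/K)\,x^{1/K-1}(1-x)^{-1/K}$. This is at least $1/(2K)$ on $(0,1)$. ∎

### B. OVERFITTING WITHOUT THINNING

With a flat prior and an infinite corpus, joint estimation of the mixtures and of a topic matrix $B$ maximizes

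$$J(B)=\frac1n\,\mathbb E\max_{\theta\in\Delta_K}\sum_{i=1}^n\log(B\theta)_{w_i}.$$

This is the objective of probabilistic latent semantic indexing [4].

**Theorem 3 (Overfitting).** *For every $K\ge50$ there is a model satisfying (A1) with $\kappa=2$, and with $\mathcal P(\theta_k=1)=1/K$ for all $k$, such that the following holds for all $n\le K/50$. If, after relabeling, each column of $B$ is within $\ell_1$ distance $1/50$ of the true topic, then $J(B)<\sup J-1/3$.*

The proof is in Appendix C. On this model, BTL reaches accuracy $1/50$ with $\mathcal O(\log K)$ words per document. Theorem 3 concerns the flat prior only. It makes no claim about the sparse prior used with BOPE.

## V. CASE STUDY 2: APPLICATION TO RECOMMENDER SYSTEMS

The recommender model in [1] draws the count of user $u$ for item $v$ as $r_{uv}\sim\mathrm{Poisson}(\eta_u^\top\mu_v)$. We consider this rating model with fixed nonnegative item factors $\mu_v$. The nonnegative user factors $\eta_u$ are independent draws from an arbitrary law. Assume that $m_k=\sum_v\mu_{vk}$ is positive for each $k$, and put

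$$\beta_{vk}=\frac{\mu_{vk}}{m_k},\qquad A_u=\sum_k\eta_{uk}m_k,\qquad\theta_{uk}=\frac{\eta_{uk}m_k}{A_u}.$$

Here $A_u$ is the expected number of interactions of user $u$.

**Corollary 2.** *Assume (A1), let $\varepsilon\le\varepsilon_0$, and let $n$ satisfy (2). Suppose that $\Pr(\theta_{uk}\ge1-\varepsilon,\ A_u\ge2n)\ge2\delta$ for every $k$. Then the normalized item factors $\beta_k$ can be recovered to $\ell_1$ error $C\varepsilon$ with probability at least $1-\zeta$. The expected time and the expected number of users are polynomial.*

*Proof:* Given $\eta_u$ and the total count, the interactions of a user, listed in random order, are independent draws from $\beta\theta_u$. Keep the users with at least $n$ interactions. By Chebyshev's inequality, a user with $A_u\ge2n$ is kept with probability at least $1/2$. So at least a fraction $\delta$ of the users is kept, and their mixtures satisfy (A2). Theorem 1 applies to them. ∎

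## VI. CONCLUSION

For well-conditioned topics with some nearly pure documents, Bernoulli thinning recovers the topics in polynomial time from documents of length $\mathcal O(\kappa^2\varepsilon^{-2}\log(2/\delta))$. In the range described after Theorem 2, this order is optimal for corpora of polynomial size.

These results are about scaling. Our constants are large and the corpus bound is a polynomial of high degree, so we claim no practical guarantee for the corpora of five to ten words per document in [1]. We leave open the optimal corpus size, and whether (A1) can be replaced by the weaker condition that [14] uses for inference.

## APPENDIX A
## PROOF OF THEOREM 1

Fix
$$\varepsilon_0=10^{-10},\qquad C_1=64000,\qquad\xi=\frac{\varepsilon\delta}{100\kappa^3V}.$$
Since $\kappa\ge1$, we have $\kappa\xi\le\varepsilon/100$. Also $C_1\varepsilon\le\gamma/2$. For a set $G$ of topics, write $\theta(G)=\sum_{k\in G}\theta_k$. We prove the following statement by induction on $m$. It is empty for $m=0$.

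**Invariant $I(m)$.** There are $\theta^1,\dots,\theta^m\in\Delta_K$ and disjoint sets $G_1,\dots,G_m\subseteq\{1,\dots,K\}$ such that
$$\|q_j-\beta\theta^j\|_1\le\xi\quad\text{and}\quad\theta^j(G_j)\ge1-C_1\varepsilon\qquad(j\le m).$$

### A. BOUNDED EMBEDDINGS EXIST

**Lemma 1.** *(a) For every $s\in\mathbb R^K$ there is $h\in\mathbb R^V$ with $\beta^\top h=s$ and $\|h\|_\infty\le\kappa\|s\|_\infty$.*

*(b) For disjoint sets $G_1,\dots,G_m$ there is $Y^*\in\mathbb R^{m\times V}$, with columns of norm at most $\kappa$, such that $Y^*\beta_k=e_j$ for $k\in G_j$, and $Y^*\beta_k=0$ for $k$ in none of the sets.*

*Proof:* By (A1), the functional $\beta x\mapsto\langle s,x\rangle$ is well defined on the range of $\beta$, and its norm with respect to $\ell_1$ is at most $\kappa\|s\|_\infty$. The Hahn-Banach theorem gives (a).

For $\tau\in\{\pm1\}^m$, apply (a) to the vector that equals $\tau_j$ on $G_j$ and $0$ elsewhere, and call the result $h_\tau$. Put $Y^*=\mathbb E[\tau h_\tau^\top]$ with $\tau$ uniform. The values $Y^*\beta_k$ are as stated. The functions $\tau_j$ are orthonormal, so Bessel's inequality bounds the squared norm of column $v$ by $\mathbb E\,h_\tau(v)^2\le\kappa^2$. ∎

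### B. THE THINNING STEP

**Lemma 2.** *Let $Y$ be fixed, with columns of norm at most $4\kappa$, and let $R=\max_k\|Y\beta_k\|$. Assume (2) and $L\ge4V/\xi^2$. Except with probability at most*
$$Me^{-L\xi^2/8}+5/M+Ke^{-\delta M/16},\tag{3}$$
*the list returned by THIN$(Y)$ has two properties.*

*(i) Each listed $q$ satisfies $\|q-\beta\theta\|_1\le\xi$ for some $\theta\in\Delta_K$.*

*(ii) For each $k$, some listed $q$ satisfies $\|Yq-Y\beta_k\|\le(6R+1)\varepsilon$.*

*Proof:* Let $p_d$ be the true word distribution of document $d$. Condition on the mixtures, the coins and the first parts of all documents. The sets $N(d)$ are then fixed, and the $b_d$ are independent with means $p_d$.

Let $q$ and $\bar p$ be the averages of $b_{d'}$ and $p_{d'}$ over $N(d)$. Since $\mathbb E\|b_{d'}-p_{d'}\|^2\le1$, we have $\mathbb E\|q-\bar p\|_1\le\sqrt{V/L}\le\xi/2$. One document changes $\|q-\bar p\|_1$ by at most $2/L$. McDiarmid's inequality gives $\|q-\bar p\|_1\le\xi$, except with probability $e^{-L\xi^2/8}$. A union bound over $d$ proves (i).

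For (ii), put $\sigma=8\kappa/\sqrt n$ and $E_d=\|Ya_d-Yp_d\|$. Given the mixture and the coins, $Ya_d$ is an average of at least $n/4$ independent vectors of norm at most $4\kappa$. Hence $E_d$ has conditional mean at most $\sigma$, and McDiarmid's inequality gives
$$\Pr\big(E_d>\sigma(1+x)\mid p_d\big)\le e^{-x^2/2}\qquad(x\ge0).\tag{4}$$

Let $X_d=\max\{E_d/\sigma-1,0\}$ and $W_d=\exp(X_d^2/8)$. By (4), $\mathbb EW_d\le4/3$ and $\mathbb EW_d^2\le2$. Chebyshev's inequality gives $\sum_dW_d\le2M$, except with probability $5/M$. On this event, Jensen's inequality shows that *every* set $N$ of $L$ documents satisfies
$$\frac1L\sum_{d\in N}E_d\le\sigma\Big(1+\sqrt{8\log(8/\delta)}\Big)\le\frac\varepsilon4.\tag{5}$$
The last inequality holds when $C$ in (2) is large enough, and then also $9\sigma\le\varepsilon/2$.

Call a document *$k$-typical* if its mixture has $\theta_k\ge1-\varepsilon$ and $E_d\le3\sigma$. By (A2) and (4), this has probability at least $\delta/2$. By Chernoff's bound, every $k$ has at least $L$ typical documents, except with probability $Ke^{-\delta M/16}$.

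A $k$-typical document has $\|Ya_d-Y\beta_k\|\le r$, where $r=2\varepsilon R+3\sigma$. Fix one such $d$. At least $L$ documents lie within $2r$ of it in the embedding. So every $d'\in N(d)$ has $\|Ya_{d'}-Y\beta_k\|\le3r$. By (5) and $\|q-\bar p\|_1\le\xi$, the vector listed for $d$ satisfies
$$\|Yq-Y\beta_k\|\le3r+\varepsilon/4+4\kappa\xi\le(6R+1)\varepsilon.\qquad∎$$

Let $Q=\mathbb E[(\beta\theta)(\beta\theta)^\top]$, which is the mean of $\hat Q$. Since $\mathbb E\|\hat Q-Q\|_F^2\le1/M$, Markov's inequality gives
$$\max_v\|\hat Q_v-Q_v\|_1\le\xi,\tag{6}$$
except with probability $V/(M\xi^2)$.

In parts C to E, we assume $I(m)$ with $m<K$. We also assume (6), and that each call of THIN has properties (i) and (ii).

### C. THE NEW DIRECTION

**Lemma 3.** *The vector $g$ of Step 1 is orthogonal to $q_1,\dots,q_m$, and*
$$\|g\|_\infty\le3\kappa,\qquad\max_k|\langle g,\beta_k\rangle|\le1.01,\qquad\max_k\langle g,\beta_k\rangle\ge0.99.$$

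*Proof:* Split each $\theta^j$ into its part on $G_j$ and a remainder. The sets are disjoint, so $\|\sum_jc_j\theta^j\|_1\ge(1-2C_1\varepsilon)\|c\|_1$ for all $c\in\mathbb R^m$. With (A1) and $I(m)$, this gives
$$\Big\|\sum_jc_jq_j\Big\|_1\ge\frac{\|c\|_1}{2\kappa}.\tag{7}$$

For each word $v$, choose $c$ to minimize the $\ell_1$ norm of $f_v=\hat Q_v-\sum_jc_jq_j$. By duality, the optimal value in Step 1 is $\rho=\max_v\|f_v\|_1$. We have $\|\sum_jc_jq_j\|_1\le2\|\hat Q_v\|_1\le2$, so (7) gives $\|c\|_1\le4\kappa$. The vector
$$f_v^*=Q_v-\sum_jc_j\beta\theta^j$$
lies in the range of $\beta$, and $\|f_v-f_v^*\|_1\le5\kappa\xi$.

We first bound $\rho$ from below. As $m<K$, there is $s\in\mathbb R^K$ orthogonal to all $\theta^j$ with $\|s\|_\infty=1$. Let $h_0$ be given by Lemma 1(a) for this $s$. Applying (A2) to a topic with $|s_k|=1$ gives
$$h_0^\top Qh_0=\mathbb E\langle s,\theta\rangle^2\ge\delta(1-2\varepsilon)^2\ge\delta/2.$$
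So some $v$ has $|\langle h_0,Q_v\rangle|\ge\delta/(2\kappa V)$. Since $\langle h_0,Q_v\rangle=\langle h_0,f_v^*\rangle$, it follows that
$$\rho\ge\frac\delta{2\kappa^2V}-5\kappa\xi\ge15\kappa\xi.$$

Now let $(v,h)$ be the optimal pair, and write $f_v^*=\beta x$. Then $\langle h,f_v\rangle=\rho=\|f_v\|_1$. Therefore $\langle\beta^\top h,x\rangle\ge2\rho/3$, while (A1) gives $\|x\|_1\le4\kappa\rho/3$. This proves that $R_0:=2\kappa\|\beta^\top h\|_\infty\ge1$.

Property (ii) gives $2\kappa|\langle h,q^\circ\rangle|\ge(1-7\varepsilon)R_0$, and the two upper bounds follow. By (i), $q^\circ$ is within $\xi$ of some $\beta\theta$. Hence $\max_k\langle g,\beta_k\rangle\ge\langle g,\beta\theta\rangle\ge1-3\kappa\xi$. Orthogonality holds by construction. ∎

### D. FITTING THE EMBEDDING

**Lemma 4.** *Step 2 stops after at most $\kappa^2V/\gamma^2$ updates. Its output satisfies $(Yq_j)_j\ge1-2\gamma$ for all $j\le m$, and $\max_k\|Y\beta_k\|\le1+3\gamma$.*

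*Proof:* Take $Y^*$ from Lemma 1(b) for the sets in $I(m)$. Then
$$(Y^*q_j)_j\ge\theta^j(G_j)-\kappa\xi\ge1-\gamma.$$
By (i), every listed $q$ has $\|Y^*q\|\le1+\kappa\xi\le1+\gamma$.

Both kinds of update therefore have the form $Y:=\Pi(Y+\gamma D)$, where $\|D\|_F\le1$ and $\langle D,Y^*-Y\rangle\ge\gamma$. The projection $\Pi$ does not increase the distance to $Y^*$. So each update lowers $\|Y-Y^*\|_F^2$ by at least $\gamma^2$, and this quantity starts at no more than $\kappa^2V$.

The first stated inequality is part of the stopping rule. Let $R=\max_k\|Y\beta_k\|$ at termination. Property (ii) gives $R-(6R+1)\varepsilon\le1+2\gamma$, and hence $R\le1+3\gamma$. ∎

### E. RENEWING THE CANDIDATES

**Lemma 5.** *The candidates produced by Step 3 satisfy $I(m+1)$.*

*Proof:* By Lemmas 3 and 4, the columns of $Z$ have norm at most $4\kappa$, and $\|Z\beta_k\|^2\le2.1$ for all $k$. All points considered below lie in the ball of radius $1.5$, on which each $\phi_j$ is $404$-Lipschitz.

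Let $\tilde\theta^j$ be the mixture that property (i) assigns to the new candidate $j$. Put $x^j=Z\beta\tilde\theta^j$ and $\Phi_j=\max_k\phi_j(Z\beta_k)$. Property (ii) with $R\le1.45$ gives
$$\phi_j(x^j)\ge\Phi_j-404(9.7\varepsilon+4\kappa\xi)\ge\Phi_j-4000\varepsilon.\tag{8}$$
Since $\phi_j$ is the squared norm plus a linear function,
$$\sum_k\tilde\theta^j_k\|Z\beta_k-x^j\|^2=\sum_k\tilde\theta^j_k\phi_j(Z\beta_k)-\phi_j(x^j)\le4000\varepsilon.\tag{9}$$

We next show that the points $x^j$ are far apart. Each is a convex combination of the $Z\beta_k$. So its first $m$ coordinates have norm at most $1+3\gamma$, and its last coordinate lies in $[-1.01,1.01]$.

Let $j\le m$. Convexity, applied to the old mixture $\theta^j$, gives
$$\Phi_j\ge\phi_j(Z\beta\theta^j)\ge400(1-2\gamma-\kappa\xi)-60\kappa\xi\ge399.9.$$
By (8) and $\|x^j\|^2\le2.1$, we obtain $400x^j_j-20x^j_{m+1}\ge397.7$. With the bounds on the coordinates, this yields
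$$x^j_{m+1}\le0.13,\qquad x^j_j\ge0.94,\qquad|x^j_i|\le0.35\quad(i\le m,\ i\ne j).$$
For the last candidate, Lemma 3 gives $\Phi_{m+1}\ge19.8$, and (8) yields $x^{m+1}_{m+1}\ge0.88$.

Any two of the points $x^1,\dots,x^{m+1}$ are thus more than $1/2$ apart. The sets
$$\tilde G_j=\{k:\|Z\beta_k-x^j\|\le1/4\}$$
are therefore disjoint. By (9) and Markov's inequality, $\tilde\theta^j(\tilde G_j)\ge1-64000\varepsilon$. This is $I(m+1)$, with the same constant $C_1$ as in $I(m)$. ∎

### F. COMPLETING THE PROOF

In $I(K)$, the sets $G_1,\dots,G_K$ are disjoint nonempty subsets of $\{1,\dots,K\}$. Each is therefore a singleton. After relabeling, $\|q_k-\beta_k\|_1\le\xi+2C_1\varepsilon$.

By Lemma 4, a run with no failure makes at most $T=K(\kappa^2V/\gamma^2+3)$ calls of THIN. We abort any run that exceeds this number of calls or the bound of Lemma 4 on updates. Each call uses new documents, so Lemma 2 applies conditionally on the past, up to the first failure.

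Both (3) and the failure probability of (6) are $\mathcal O(1/(M\delta^2\xi^4))$. Take $M=\lceil C_2T/(\zeta\delta^2\xi^4)\rceil$ with a large absolute constant $C_2$. Then $L\ge4V/\xi^2$, and the total failure probability is at most $\zeta$.

The algorithm reads at most $(T+1)M$ documents and solves $KV$ linear programs. Its other operations are polynomial in $M,T,V$ and $n$. Since $K\le1/\delta$, the theorem follows. ∎

## APPENDIX B
## PROOF OF THEOREM 2

*The topics.* On four of the words, define
$$p(x,y)=\tfrac14(1+x,\ 1-x,\ 1+y,\ 1-y).$$
Put $a=3\varepsilon\le1/4$ and $H=5/\kappa\le1/2$. The two models, marked $+$ and $-$, have
$$\beta_1=p(-1,0),\qquad\beta_2=p(1,0),\qquad\beta_3^\pm=p(\pm a,H).$$
Each remaining topic is a point mass on a word of its own. The distance from $\beta_3^+$ to every topic of the other model exceeds $2\varepsilon$. So no output is accurate for both models.

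To check (A1), it suffices to consider $f=c_1\beta_1+c_2\beta_2+c_3\beta_3^\pm$. Each of $|c_1+c_2+c_3|$, $|c_2-c_1\pm ac_3|$ and $H|c_3|$ is at most $2\|f\|_1$. Also $|c_1|+|c_2|=\max\{|c_1+c_2|,|c_2-c_1|\}$. Hence $\|c\|_1\le(2+4/H)\|f\|_1\le\kappa\|f\|_1$.

*Two laws with equal moments.* Let $t=\lfloor\log_{11}(1/(4\delta))\rfloor\ge1$ and $D=2aH$. Take the nodes $y_i=H-D-iD/t$ for $i=0,\dots,t$, which are nonnegative. Let $\ell_i$ be the value at $H$ of the Lagrange basis polynomial of node $y_i$. Every polynomial $F$ of degree at most $t$ satisfies $F(H)=\sum_i\ell_iF(y_i)$, and
$$\sum_i|\ell_i|\le\sum_{i=0}^t\frac{(2t)^t}{i!\,(t-i)!}=\frac{(4t)^t}{t!}\le11^t.$$

Let $\nu_0$ put mass $\ell_i$ on each node with $\ell_i>0$. Let $\nu_1$ put mass $1$ on $H$ and mass $|\ell_i|$ on each node with $\ell_i<0$. Their total masses are equal and at most $11^t$. After normalization, they are probability laws on $[H-2D,H]$ with the same first $t$ moments. Moreover $\nu_1(\{H\})\ge4\delta$, and $\nu_0$ has no mass above $H-D$.

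*The mixtures.* In model $\pm$, the word distribution of a document is chosen as follows.

- With probability $1/4$, it is $p(\pm a,y)$ with $y\sim\nu_1$.
- With probability $1/4$, it is $p(\mp a,y)$ with $y\sim\nu_0$.
- With probability $1/2$, it is a uniformly chosen topic other than the third.

The triangle with vertices $(-1,0)$, $(1,0)$ and $(\pm a,H)$ has height $H(1-a)/(1+a)\ge H-D$ above the point $\mp a$. Since $p$ is affine, all these distributions are mixtures of the topics of the model. Each topic occurs alone with probability at least $\delta$.

*The distance between the models.* Fix $x\in\{a,-a\}$, and let $P_i$ be the law of a document drawn from $p(x,y)$ with $y\sim\nu_i$. Relative to $p(x,H)^{\otimes n}$, the law $p(x,y)^{\otimes n}$ has density
$$\prod_{l=1}^n\big(1+(y-H)\psi(w_l)\big),\qquad\psi=\Big(0,\ 0,\ \frac1{1+H},\ -\frac1{1-H}\Big).$$
Under $p(x,H)$, we have $\mathbb E\psi=0$ and $\mathbb E\psi^2\le1$. So the products of $\psi(w_l)$ over different sets of positions are orthogonal. Terms of degree at most $t$ cancel between $P_0$ and $P_1$. The Cauchy-Schwarz inequality gives
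$$\|P_1-P_0\|_1^2\le\sum_{r>t}\binom nr(2D)^{2r}.\tag{10}$$
If $n\le t$, the sum vanishes and the two models generate the same documents. This proves (a).

For (b), note that $2D=60\varepsilon/\kappa$ and $t+1\ge\frac14\log(1/\delta)$. The hypothesis on $n$ gives $en(2D)^2/(t+1)\le1/\omega$. Since $\binom nr\le(en/r)^r$, the sum in (10) is at most $2\omega^{-(t+1)}$.

The two values of $x$ each have weight $1/4$. So the total variation distance between single documents of the two models is at most
$$\tfrac12\,\omega^{-(t+1)/2}\le\tfrac12\,\delta^{(\log\omega)/8}.$$
A successful estimator requires total variation distance at least $1/2$ between the two corpora. That distance is at most the number of documents times the bound above, which proves (b). ∎

## APPENDIX C
## PROOF OF THEOREM 3

The vocabulary consists of private words $o_1,\dots,o_K$ and common words $c_1,\dots,c_K$. Topic $k$ gives probability $1/2$ to $o_k$ and $1/(2K)$ to each common word. Each document uses one uniformly chosen topic. The private words give (A1) with $\kappa=2$.

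Consider a document from topic $k$, with word counts $d_v$ and with $S$ common words in total. Then $\mathbb ES=n/2$. Put $\Lambda=\sum_vd_v\log(d_v/n)$.

Let column $l$ of $B'$ be uniform on $\{o_l,c_l\}$. The choice $\theta_l=(d_{o_l}+d_{c_l})/n$ gives $(B'\theta)_v\ge d_v/(2n)$ for every word $v$. Hence
$$J(B')\ge\mathbb E\Lambda/n-\log2.$$

Now let each column of $B$ be within $1/50$ of the true topic. For every $\theta$, the distinct common words of the document have total probability at most $n/(2K)+1/50\le0.03$ under $B\theta$. The log-sum inequality, with $0\log0=0$, gives
$$\sum_vd_v\log(B\theta)_v-\Lambda\le S\log\frac{0.03\,n}S+(n-S)\log\frac n{n-S}\le S\log0.03+n\log2.$$
Taking expectations,
$$J(B)-J(B')\le\tfrac12\log0.03+2\log2=\tfrac12\log0.48<-\tfrac13.\qquad∎$$
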